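\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Seq}{\mathbb{S}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\QED}{\hfill $\Box$}

\begin{document}
\title{Correlation inequalities for multivariate extremal spacings\\ and largest claims reinsurance treaties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Let $\{\boldsymbol X_n, n\ge1\}$ be iid $d$-variate claim sizes attracted to a max-stable distribution $H$. On the Gumbel scale, the normalised limiting spacings between the largest claims of each component are iid unit exponential. We prove that, for every $H$ and every $d$, the array of all these spacings is positively upper orthant dependent. For $d=2$ we show that two bounded increasing functions, one of each sequence of spacings, are non-negatively correlated under a log-concavity condition on $H$. The logistic, H\"usler--Reiss, Galambos, Dirichlet and Marshall--Olkin models satisfy this condition. We apply these results to linear largest claims treaties with non-negative payments, including ECOMOR, when the margins are of Gumbel or Fr\'echet type and the claim number is independent of the claims. The limits of any two such treaties are non-negatively correlated for every $H$, provided their variances exist, and they are positively quadrant dependent under the log-concavity condition. Both conclusions can fail for a Weibull margin.

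\medskip
\noindent{\bf Key Words:} ECOMOR treaty, generalised largest claims treaty, component-wise order statistics, extremal spacings, positive dependence, max-stable distribution, potential game.

\medskip
\noindent{\it MSC index}: 60G70 (Primary), 60E15, 60G55, 62P05 (Secondary)

\section{Introduction}
Let $\boldsymbol X_n=(X_n^{(1)},\ldots,X_n^{(d)})$, $n\ge1$, be iid random vectors with distribution function $F$, where $X_n^{(i)}$ is the loss caused by the $n$th accident in the $i$th line of business. Let $N(t)$ be the number of accidents up to time $t$. A generalised largest claims treaty on line $i$ pays a linear combination of the upper order statistics of that line,
\begin{equation}\label{eq:treaty}
S_i(t)=\sum_{j=1}^p k_{ji}X^{(i)}_{N(t)-j+1:N(t)} .
\end{equation}
The weights $(1,\ldots,1)$ give the Largest Claim Reinsurance of Ammeter (1964). The weights $(1,\ldots,1,1-p)$ give the ECOMOR treaty of Th\'epaut (1950), in which the $p$th largest claim is the deductible. For the univariate theory see Embrechts et al.\ (1997) and Ladoucette and Teugels (2006).

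Hashorva (2007) finds the joint limit of such treaties when $F$ is attracted to a max-stable distribution $H$, and stresses that their dependence matters for pricing. For Gumbel margins and a product distribution $H$ he writes the limit in terms of iid exponential variables, one sequence for each line. For general $H$ each of these sequences is still iid, but the sequences depend on each other. This paper is about the sign of that dependence. Can a reinsurer who ignores extremal dependence overstate the risk of holding several treaties, or only understate it?

For non-negative weights the answer is classical. Max-stable vectors are associated (Marshall and Olkin (1983), Resnick (1987, Proposition 5.29)). More generally, the Harris--FKG inequality applies to all increasing functionals of the limiting Poisson process. The ECOMOR amount is not such a functional, since an additional accident may raise the deductible and lower the payment. The same accident may at once raise the payment in another line. In fact, the limiting spacings of two lines need not form an associated family (Example 3 below).

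We show that spacings satisfy correlation inequalities of their own.
\begin{itemize}
\item For every $H$ and every $d$, the limiting spacings of all ranks and all lines, taken on the Gumbel scale, are positively upper orthant dependent. This follows from a one-sided lack of memory property (Theorem \ref{th:1}).
\item For $d=2$, any two bounded functionals which increase with the spacings of the respective lines are non-negatively correlated under a log-concavity condition on $H$. No condition is needed if one functional is monotone in a single spacing or in the order statistics themselves (Theorem \ref{th:2}).
\item Suppose that the margins are of Gumbel or Fr\'echet type and that the treaties never pay a negative amount. Then, whatever $H$ is, extremal dependence can only increase the covariances (when they exist) and the joint exponential moments of the limits. It also increases the stop-loss premiums of the sum of two treaties in the cases covered by Theorem \ref{th:2} (Propositions \ref{pr:1} and \ref{pr:2}).
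\end{itemize}

The closest earlier results on spacings known to us concern competing particles. Ruzmaikina and Aizenman (2005) study the invariance of the law of the gaps under independent displacements of the particles. Sarantsev (2019) proves that the gaps of a finite system of Brownian particles depend monotonically on the initial gaps, which points to the H\"usler--Reiss case of Theorem \ref{th:2}. We are not aware of an earlier inequality between the spacings of different components for general $H$.

The proof of Theorem \ref{th:1} expresses a joint survival probability of spacings through the expected number of pure equilibria of a game played by the $d$ lines. This game has a potential in the sense of Rosenthal (1973) and Monderer and Shapley (1996), so it always has an equilibrium. Section 2 contains the inequalities, Section 3 the applications to reinsurance, and Section 4 the proofs.

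\section{Joint distribution of the limiting upper spacings}
Assume that $F\in MDA(H)$ with norming functions $a_i(t)>0$, $b_i(t)$, and that the margins $H_i$ of $H$ are standard Fr\'echet, Gumbel or Weibull. Thus $H_i(\tau_i(x))=\exp(-e^{-x})$, where respectively
$$\tau_i(x)=e^{\gamma_ix}\ \ (\gamma_i>0),\qquad \tau_i(x)=x\ \ (\gamma_i=0),\qquad \tau_i(x)=-e^{\gamma_ix}\ \ (\gamma_i<0).$$
Write $\one=(1,\ldots,1)$. By Chapter 5 of Resnick (1987) there is a measure $\mu$ on $[-\infty,\infty)^d\setminus\{-\infty\one\}$ such that $H(\tau_1(x_1),\ldots,\tau_d(x_d))=\exp(-\mu\{z:z\not\le x\})$ and
\begin{equation}\label{eq:mu}
\mu(B+s\one)=e^{-s}\mu(B),\qquad \mu\{z:z_i>s\}=e^{-s},\qquad s\in\R .
\end{equation}
For $d=2$, $H$ is a product distribution iff $\mu(\R^2)=0$.

Let $\Pi$ be a Poisson process with intensity $\mu$. Let $\xi_{1i}>\xi_{2i}>\cdots$ be the finite $i$th coordinates of its points, and put $\xi_i=(\xi_{ji})_{j\ge1}$ and $\xi=(\xi_1,\ldots,\xi_d)$. The normalised order statistics $(X^{(i)}_{n-j+1:n}-b_i(n))/a_i(n)$ converge jointly in distribution to $\tau_i(\xi_{ji})$. Define the normalised spacings
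$$E_{ji}=j(\xi_{ji}-\xi_{j+1,i}),\qquad j\ge1,\ i\le d.$$
For fixed $i$ they are iid unit exponential, and almost surely
\begin{equation}\label{eq:hall}
\xi_{ji}=\sum_{l=j}^\infty\frac{E_{li}-1}{l}+K-\sum_{l=1}^{j-1}\frac1l ,
\end{equation}
with $K$ the Euler--Mascheroni constant (Hall (1978); compare Example 3 of Hashorva (2007)).

Denote by $\Seq$ the set of non-increasing real sequences and by $\I\{\cdot\}$ the indicator function. All functions below are measurable. A function on $\Seq$ or $\Seq^d$ is called {\it increasing} if it is non-decreasing for the term-wise order.

\begin{theo}\label{th:1}
Let $H$ be any $d$-variate max-stable distribution, let $m\ge1$, and let $s_{ji}\ge0$ for $j\le m$, $i\le d$. Put $|s|=\sum_{j,i}s_{ji}$ and $\Delta_{ji}=\sum_{l=j}^m s_{li}/l$, so that $\Delta_{ji}=0$ for $j>m$. Then for every increasing $G:\Seq^d\to[0,\infty)$
\begin{equation}\label{eq:memory}
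\E\bigl\{G(\xi)\,\I\{E_{ji}>s_{ji},\ j\le m,\ i\le d\}\bigr\}\ \ge\ e^{-|s|}\,\E\{G(\xi+\Delta)\}.
\end{equation}
In particular,
\begin{equation}\label{eq:puod}
\PP\{E_{ji}>s_{ji},\ j\le m,\ i\le d\}\ \ge\ \prod_{j,i}\PP\{E_{ji}>s_{ji}\}.
\end{equation}
For $d=1$ equality holds in \eqref{eq:memory}. If $d=2$, $m=1$, $s_{11},s_{12}>0$, $G>0$ and $H$ is not a product distribution, then \eqref{eq:memory} is strict whenever its right hand side is finite.
\end{theo}

Call a function on $\Seq$ {\it elementary} if it has the form
$$x\mapsto G(x)\prod_{j=1}^m\I\{j(x_j-x_{j+1})\ge s_j\},$$
with $G\ge0$ increasing and $s_j\ge0$. Let $\cC$ be the class of mixtures $\int f_\theta\,\nu(d\theta)$ of jointly measurable families of elementary functions, with $\nu$ a $\sigma$-finite measure. This class is closed under countable sums and finite products. We allow the value $+\infty$, with $0\cdot\infty=0$.

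\begin{cor}\label{cor:1}
For every $H$ and all $f_1,\ldots,f_d\in\cC$ we have $\E\{\prod_i f_i(\xi_i)\}\ge\prod_i\E\{f_i(\xi_i)\}$.
\end{cor}

In the bivariate case we can treat a much larger class. Call $f:\Seq\to\R$ {\it spacing-increasing} if $f(x)\le f(x')$ whenever the sequence $x'-x$ is non-negative and non-increasing. Increasing functions have this property, and so do all non-decreasing functions of the spacings $x_j-x_{j+1}$, $j\ge1$.

Let $d=2$. By \eqref{eq:mu}, the restriction of $\mu$ to $\{z_2>-\infty\}$ can be written as
\begin{equation}\label{eq:D}
\int_\R\PP\{(y-D,y)\in\cdot\,\}\,e^{-y}\,dy
\end{equation}
for a random variable $D$ with values in $(-\infty,\infty]$. Put $L(s)=\PP\{D\le s\}$, $s\in\R$. In terms of the stable tail dependence function $\ell(u,v)=\mu\{z_1>-\ln u\text{ or }z_2>-\ln v\}$ we have
$$L(s)=1-\partial_2\ell(1,e^{-s})\quad\text{for almost all } s.$$

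\begin{theo}\label{th:2}
Let $d=2$ and let $f,h$ be bounded and spacing-increasing. Then
\begin{equation}\label{eq:cov}
\Cov\{f(\xi_1),h(\xi_2)\}\ge0
\end{equation}
in each of the following cases:
\begin{itemize}
\item[a)] $L$ or $1-L$ is log-concave on $\R$;
\item[b)] $H$ is arbitrary and $f$ is increasing;
\item[c)] $H$ is arbitrary and $f(x)=\psi(x_j,x_{j+1})$ for some $j$, with $\psi$ non-increasing in its second argument.
\end{itemize}
\end{theo}

\noindent{\bf Remarks:} (i) The roles of the two lines may be exchanged. Log-concave functions are allowed to vanish.

(ii) Condition a) holds if $D$ has a log-concave density. This covers the H\"usler--Reiss model, where $D$ is normal, and the Dirichlet model, where $D$ is a shifted logarithm of a ratio of independent gamma variables. It also covers the logistic and the Galambos model, for which respectively
$$L(s)=1-(1+e^{rs})^{1/r-1},\ r>1,\qquad L(s)=(1+e^{-rs})^{-1-1/r},\ r>0.$$
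The asymmetric versions of these models replace $L(s)$ by $\theta L(s+s_0)$, which preserves log-concavity. For the Marshall--Olkin model $L(s)=\theta\,\I\{s\ge s_0\}$, which is log-concave as well.

(iii) We do not know whether \eqref{eq:cov} holds for all $H$ and all bounded spacing-increasing $f,h$.

(iv) Start independent random walks, with common step $W$ and $\E\{e^W\}<\infty$, from the points of a Poisson process with intensity $e^{-x}dx$. Their recentred positions at $d$ given times form a Poisson process satisfying \eqref{eq:mu}. By \eqref{eq:puod}, the gaps of all ranks at all times in this quasi-stationary state of Ruzmaikina and Aizenman (2005) are positively upper orthant dependent.

\section{Dependence between the limiting treaties}
Assume that $\{N(t),t\ge0\}$ is independent of the claim sizes and that $N(t)/t\stackrel{d}{\to}\cZ$ with $\cZ\in(0,\infty)$ almost surely. By appending zero weights we may use the same $p\ge2$ for all lines in \eqref{eq:treaty}. Put $c_{ji}=k_{1i}+\cdots+k_{ji}$.

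By Corollary 2.2 of Hashorva (2007), its multivariate version noted there, and the continuous mapping theorem, the variables $(S_i(t)-c_{pi}b_i(t))/a_i(t)$, $i\le d$, converge jointly in distribution to $\cS_i=\sum_{j}k_{ji}\tau_i(\xi_{ji}+\zeta)$. Here $\zeta=\ln\cZ$ is independent of $\Pi$. Summation by parts gives
\begin{equation}\label{eq:S}
\cS_i=\sum_{j=1}^{p-1}c_{ji}\bigl[\tau_i(\xi_{ji}+\zeta)-\tau_i(\xi_{j+1,i}+\zeta)\bigr]+c_{pi}\,\tau_i(\xi_{pi}+\zeta).
\end{equation}
We shall assume that
\begin{equation}\label{eq:A}
\gamma_i\ge0\quad\text{and}\quad c_{ji}\ge0\quad\text{for all } j\le p,\ i\le d.
\end{equation}
The second requirement says exactly that the treaties never pay a negative amount on non-negative claims.

Let $(\cS_1^\perp,\ldots,\cS_d^\perp)$ be the limit obtained when $H$ is replaced by the product of its margins and $\cZ$ is kept. Its components have the same distributions as the $\cS_i$ and are independent given $\cZ$. For Gumbel margins and $d=2$ it is the explicit limit in Proposition 3.2 of Hashorva (2007).

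\begin{prop}\label{pr:1}
Let $H$ be arbitrary and assume \eqref{eq:A}.
\begin{itemize}
\item[i)] For each $i$ let $\phi_i(x)=e^{\lambda_ix}$ with $\lambda_i\ge0$. If $\gamma_i>0$ or $c_{pi}=0$, then $\phi_i$ may be any power series with non-negative coefficients. Then
$$\E\Bigl\{\prod_{i=1}^d\phi_i(\cS_i)\Bigr\}\ \ge\ \E\Bigl\{\prod_{i=1}^d\phi_i(\cS_i^\perp)\Bigr\}\ \ge\ \prod_{i=1}^d\E\{\phi_i(\cS_i)\}.$$
\item[ii)] If $d=2$ and $\cS_1,\cS_2$ have finite variances, then
$$\Cov\{\cS_1,\cS_2\}\ \ge\ \Cov\{\cS_1^\perp,\cS_2^\perp\}\ \ge\ 0 .$$
If further $k_{11},k_{12}>0$, then the first inequality is an equality iff $H$ is a product distribution.
\end{itemize}
\end{prop}

For constant $\cZ$, two treaties as in ii) with $k_{11},k_{12}>0$ thus have uncorrelated limits only if $H$ is a product. This is a converse to Example 2 of Hashorva (2007).

\begin{prop}\label{pr:2}
Let $d=2$ and assume \eqref{eq:A}. Suppose that one of the following holds:
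\begin{itemize}
\item[a)] $L$ or $1-L$ is log-concave;
\item[b)] all weights $k_{j1}$ are non-negative;
\item[c)] the first treaty pays the difference of two consecutive order statistics.
\end{itemize}
Then for all $x,y,u\in\R$
\begin{gather}
\PP\{\cS_1>x,\cS_2>y\}\ \ge\ \PP\{\cS_1^\perp>x,\cS_2^\perp>y\}\ \ge\ \PP\{\cS_1>x\}\,\PP\{\cS_2>y\},\label{eq:pqd}\\
\E\{(\cS_1+\cS_2-u)_+\}\ \ge\ \E\{(\cS_1^\perp+\cS_2^\perp-u)_+\}.\label{eq:sl}
\end{gather}
\end{prop}

In particular, for Gumbel or Fr\'echet margins and any $H$, a Largest Claim treaty and an ECOMOR treaty have positively quadrant dependent limits. We close this section with three examples.

\medskip
\noindent{\bf Example 1.} (ECOMOR treaties with Gumbel margins.) If the deductible in line $i$ is the $(r_i+1)$th largest claim, then $\cS_i=E_{1i}+\cdots+E_{r_i,i}$. Hence for every $H$ and all integers $n_i\ge0$
$$\E\Bigl\{\prod_{i=1}^d\cS_i^{n_i}\Bigr\}\ \ge\ \prod_{i=1}^d\frac{(r_i+n_i-1)!}{(r_i-1)!}.$$
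For $d=2$ and $r_1=r_2=1$ the covariance has a closed form. The spacing $E_{1i}$ is the length of the set of levels exceeded by exactly one $\xi_{ji}$. With $R=u+v-\ell(u,v)$ this gives
$$\E\{E_{11}E_{12}\}=\int_0^\infty\!\!\int_0^\infty\bigl[R+(u-R)(v-R)\bigr]e^{-\ell(u,v)}\frac{du\,dv}{uv}=\int_0^1\frac{dw}{\ell(w,1-w)^2},$$
where we substituted $(u,v)=\rho(w,1-w)$ and integrated over $\rho$. So the covariance equals that of a pair with unit exponential margins and survival function $e^{-\ell}$ (see Tawn (1988)).

\medskip
\noindent{\bf Example 2.} (A Weibull margin.) Let $\gamma_1<0$, $\gamma_2<1/2$ and $\cZ=1$, and let the lines be completely dependent, so that $\xi_1=\xi_2$. Let the first treaty be ECOMOR with $p=2$, and let the second pay the second largest claim. Then
$$\cS_1=e^{\gamma_1\xi_{21}}\bigl(1-e^{\gamma_1E_{11}}\bigr),\qquad \cS_2=\tau_2(\xi_{21}).$$
Since $E_{11}$ is independent of $\xi_{21}$, the function $\E\{\cS_1\mid\xi_{21}\}$ is strictly decreasing, and $\Cov\{\cS_1,\cS_2\}<0$. Thus the bound $\gamma_i\ge0$ in \eqref{eq:A} cannot be lowered.

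\medskip
\noindent{\bf Example 3.} (The spacings need not be associated.) Let $\ell(u,v)=u+v-\min(u,(1-\varepsilon)v)$. Up to a shift, $\xi_1$ arises from $\xi_2$ by deleting each term independently with probability $\varepsilon$. Put $M=\max(E_{11},E_{12})$, so that $\Cov\{E_{21},M\}=\E\{(E_{21}-1)(M-1)\}$, and condition on the deletions.

If the first two terms are kept, then $M=E_{12}$ is independent of $E_{21}$ and the contribution is zero. Suppose that among the first four terms only the first, or only the second, is deleted. Then $E_{21}=2E_{32}/3$, while $M=\max(E_{12},E_{22}/2)$ or $M=E_{12}+E_{22}/2$, with mean $7/6$ or $3/2$. The remaining cases contribute $O(\varepsilon^2)$. Hence
$$\Cov\{E_{21},\max(E_{11},E_{12})\}=-\tfrac29\,\varepsilon+O(\varepsilon^2),\qquad\varepsilon\to0.$$
So \eqref{eq:puod} cannot be strengthened to association, even under the log-concavity condition.

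\section{Proofs}
We use three standard facts.
\begin{itemize}
\item The multivariate Mecke formula (Last and Penrose (2017), Chapter 4): for $\Phi\ge0$,
$$\E\Bigl\{\sum\nolimits^{\ne}\Phi(z^1,\ldots,z^r,\Pi\setminus\{z^1,\ldots,z^r\})\Bigr\}=\int\E\{\Phi(z^1,\ldots,z^r,\Pi)\}\,\mu(dz^1)\cdots\mu(dz^r),$$
where the sum is over ordered $r$-tuples of distinct points of $\Pi$.
\item The Harris--FKG inequality (ibid., Theorem 20.4): bounded functionals of $\Pi$ that do not decrease when points are added are non-negatively correlated.
\item Bounded non-decreasing functions of finitely many independent real random variables are non-negatively correlated (Esary et al.\ (1967)).
\end{itemize}
By induction and truncation, the last two facts extend to products of finitely many non-negative factors. The Mecke formula and \eqref{eq:mu} imply, for real constants $\delta_1,\ldots,\delta_r$ and with $\Pi'=\Pi\setminus\{z^1,\ldots,z^r\}$,
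\begin{equation}\label{eq:shift}
\E\Bigl\{\sum\nolimits^{\ne}\Phi(z^1+\delta_1\one,\ldots,z^r+\delta_r\one,\Pi')\Bigr\}
=e^{\delta_1+\cdots+\delta_r}\,\E\Bigl\{\sum\nolimits^{\ne}\Phi(z^1,\ldots,z^r,\Pi')\Bigr\}.
\end{equation}

\medskip
\noindent{\bf Proof of Theorem \ref{th:1}:}
{\it Step 1: the game.} A {\it choice} is an array $\sigma=(\sigma_{ji})_{j\le m,i\le d}$ of points of $\Pi$ such that, for each $i$, the points $\sigma_{1i},\ldots,\sigma_{mi}$ are distinct and have finite $i$th coordinate. We call them the list of line $i$. Different lists may share points.

Given $\sigma$, put $\beta_i(z)=\Delta_{ji}$ if $z=\sigma_{ji}$, and $\beta_i(z)=0$ if $z\in\Pi$ is not on the list of line $i$. The {\it score} of $z$ in line $i$ is
$$w_i(z)=z_i+\sum_{i'\ne i}\beta_{i'}(z).$$
It does not depend on the list of line $i$. Call $\sigma$ {\it stable} if, for each $i$,
\begin{equation}\label{eq:stable}
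w_i(\sigma_{1i})\ge\cdots\ge w_i(\sigma_{mi})\ge w_i(z)\quad\text{for all $z\in\Pi$ not on the list of line $i$.}
\end{equation}
Move every point $z$ of $\Pi$ to $z+\sum_i\beta_i(z)\one$, and let $\xi^\sigma$ be the array of component-wise order statistics of the moved configuration.

{\it Step 2: an identity.} We claim that
\begin{equation}\label{eq:id}
\E\bigl\{G(\xi)\,\I\{E_{ji}>s_{ji},\ j\le m,\ i\le d\}\bigr\}=e^{-|s|}\,\E\Bigl\{\sum_{\sigma\text{ stable}}G(\xi^\sigma)\Bigr\}.
\end{equation}
Call a choice {\it separated} if, in each line $i$, it lists the $m$ points with the largest $i$th coordinates in decreasing order, and the $j$th spacing is at least $s_{ji}/j$ for all $j\le m$. Almost surely there are no ties, so the left hand side of \eqref{eq:id} equals $\E\{\sum_{\sigma\text{ separated}}G(\xi)\}$.

After the move, the $i$th coordinate of $z$ is $w_i(z)+\beta_i(z)$, and $\Delta_{ji}-\Delta_{j+1,i}=s_{ji}/j$. Therefore $\sigma$ is stable iff the moved choice is separated in the moved configuration.

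Now group the choices by the partition of the index set $\{(j,i)\}$ that records which entries coincide. For a fixed partition into $r$ blocks, a choice is an ordered $r$-tuple of distinct points. The point belonging to a block $B$ is moved by the constant $\sum_{(j,i)\in B}\Delta_{ji}$. For every partition these constants add up to $\sum_{j,i}\Delta_{ji}=|s|$. Applying \eqref{eq:shift} to each partition and summing gives \eqref{eq:id}.

For $d=1$ there is exactly one stable choice and $\xi^\sigma=\xi+\Delta$, so equality holds in \eqref{eq:memory}.

{\it Step 3: a stable choice exists if all $s_{ji}>0$.} Let $C_i$ be the finite set of points $z\in\Pi$ with $z_i\ge\xi_{mi}-\sum_{i'}\Delta_{1i'}$. Among the finitely many choices whose $i$th list lies in $C_i$ for every $i$, take one that maximises
$$W(\sigma)=\sum_{j,i}\Delta_{ji}\,(\sigma_{ji})_i+\sum_{i<i'}\ \sum_{z\in\Pi}\beta_i(z)\beta_{i'}(z).$$
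As a function of the $i$th list alone, $W$ equals $\sum_j\Delta_{ji}w_i(\sigma_{ji})$ plus a constant. Since $\Delta_{1i}>\cdots>\Delta_{mi}>0$, the $i$th list of the maximiser consists of $m$ points of $C_i$ with the highest scores, in non-increasing order. These scores are at least $\xi_{mi}$, because $w_i(z)\ge z_i$. Every point outside $C_i$ has score less than $\xi_{mi}$. Hence \eqref{eq:stable} holds.

{\it Step 4: conclusion.} If $\sigma$ is stable, then for every $j\ge1$ the number $\xi^\sigma_{ji}$ is the $j$th largest score in line $i$ plus $\Delta_{ji}$. Thus $\xi^\sigma\ge\xi+\Delta$. With $\mathcal N$ the number of stable choices, \eqref{eq:id} gives
\begin{equation}\label{eq:N}
\E\bigl\{G(\xi)\,\I\{E_{ji}>s_{ji},\ j\le m,\ i\le d\}\bigr\}\ \ge\ e^{-|s|}\,\E\{\mathcal N\,G(\xi+\Delta)\}.
\end{equation}
By Step 3 this proves \eqref{eq:memory} when all $s_{ji}>0$. In general, apply that case to $s_{ji}+\varepsilon$. This bounds the left hand side of \eqref{eq:memory} from below by $e^{-|s|-md\varepsilon}\E\{G(\xi+\Delta)\}$, and we let $\varepsilon\downarrow0$. Taking $G=1$ gives \eqref{eq:puod}.

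For the last assertion, note that $\mu(\R^2)>0$. So some open square $B$ of side $\min(s_{11},s_{12})$ has $\mu(B)>0$. Let $q$ be its lower left corner. With positive probability $\Pi$ has exactly two points in $B$ and no other point in $\{z:z\not\le q\}$. On this event, letting both lines list the same point of $B$ gives a stable choice, so $\mathcal N\ge2$. Strictness follows from \eqref{eq:N}. \QED

\medskip
\noindent{\bf Proof of Corollary \ref{cor:1}:}
By Tonelli's theorem we may assume that each $f_i$ is elementary, with increasing factor $G_i$ and thresholds $s_{ji}$, $j\le m$. Put $\Delta_i=(\Delta_{ji})_{j\ge1}$. The functional $G_i(\xi_i+\Delta_i)$ does not decrease when points are added to $\Pi$. Hence \eqref{eq:memory} and the Harris--FKG inequality give
$$\E\Bigl\{\prod_if_i(\xi_i)\Bigr\}\ \ge\ e^{-|s|}\,\E\Bigl\{\prod_iG_i(\xi_i+\Delta_i)\Bigr\}\ \ge\ \prod_ie^{-\sum_js_{ji}}\,\E\{G_i(\xi_i+\Delta_i)\}.$$
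The $i$th factor on the right equals $\E\{f_i(\xi_i)\}$ by the case $d=1$ of Theorem \ref{th:1}. \QED

\medskip
The next lemma is a form of the bivariate characterisation of the hazard rate order due to Shanthikumar and Yao (1991). We include a proof since $D$ may have atoms and may be infinite.

\begin{lem}\label{lem:hr}
Let $D,D'$ be iid with values in $(-\infty,\infty]$, and suppose that $L(s)=\PP\{D\le s\}$ is log-concave on $\R$. Let $\omega\ge0$ be a bounded function on $[-\infty,\infty)^2$ that is continuous and non-decreasing in its first argument, with $\omega(x,x')=0$ for $x\le x'$. Then for all real $y>y'$
\begin{equation}\label{eq:pair}
\E\{\omega(y-D,y'-D')\}\ \ge\ \E\{\omega(y'-D',y-D)\}.
\end{equation}
\end{lem}

\noindent{\bf Proof:}
Put $U=y-D$, $U'=y'-D'$, $P(c)=\PP\{U\ge c\}$ and $P'(c)=\PP\{U'\ge c\}$. For real $c$ we have $P(c)=L(y-c)\ge L(y'-c)=P'(c)$. By log-concavity, $\rho=P/P'$ is non-decreasing on $\{c\in[-\infty,\infty):P'(c)>0\}$. So if $P'(c)>0$ and $-\infty\le a<b\le c$, then
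$$\PP\{a\le U<b\}=\rho(a)P'(a)-\rho(b)P'(b)\le\rho(c)\,\PP\{a\le U'<b\}.$$
Consequently $P'(c)\E\{w(U)\}\le P(c)\E\{w(U')\}$ for every $w\ge0$ that vanishes on $[c,\infty)$. This is trivial if $P'(c)=0$. Thus \eqref{eq:pair} holds for the function $\I\{x\ge c\}w(x')$. The function
$$\omega(2^{-n}\lfloor2^nx\rfloor,x')=\sum_{c\in2^{-n}\mathbb Z}\I\{x\ge c\}\bigl[\omega(c,x')-\omega(c-2^{-n},x')\bigr]$$
is a sum of functions of this form, and it converges boundedly to $\omega(x,x')$ as $n\to\infty$. \QED

\medskip
\noindent{\bf Proof of Theorem \ref{th:2}:}
{\it Step 1: reduction.} By \eqref{eq:hall}, $(E_{12},\ldots,E_{n2})$ is independent of $(\xi_{l2})_{l>n}$. Since $h$ is spacing-increasing, $\E\{h(\xi_2)\mid E_{12},\ldots,E_{n2}\}$ is therefore a non-decreasing function of the conditioning variables. By \eqref{eq:hall} and martingale convergence it tends to $h(\xi_2)$ in $L^2$. After convolution with a smooth kernel, we may thus assume that
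$$h(y)=\eta(y_1-y_2,\ldots,y_n-y_{n+1}),$$
where $\eta$ is bounded and has bounded, continuous and non-negative partial derivatives. In case a) we may likewise assume that $f$ is a bounded non-decreasing function of the first $n$ spacings.

{\it Step 2: case b).} By \eqref{eq:D}, $\Pi$ consists of the points $(\xi_{l2}-D_l,\xi_{l2})$, $l\ge1$, and of a Poisson process $\Pi_0$ on $\{z_2=-\infty\}$. Here the $D_l$ are iid copies of $D$, and $\xi_2$, $(D_l)$ and $\Pi_0$ are independent. Condition on $(\xi_{l2})_{l>n}$, $(D_l)$ and $\Pi_0$. Then $f(\xi_1)$ and $h(\xi_2)$ are non-decreasing functions of the independent variables $E_{12},\ldots,E_{n2}$, and the conditional mean of $h(\xi_2)$ is constant. This gives \eqref{eq:cov}.

{\it Step 3: integrating out one spacing.} Fix $j\ge1$ and a bounded spacing-increasing function $\varphi$. Let $e_j=(1,\ldots,1,0,0,\ldots)$ with $j$ ones, and let $\cE$ be exponential with rate $j$. For $x\in\Seq$ define
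$$\bar\varphi(x)=\E\{\varphi(x-(x_j-x_{j+1})e_j+\cE e_j)\},\qquad V(x)=\frac1j\bigl[\E\{\varphi(x+\cE e_j)\}-\bar\varphi(x)\bigr].$$
The function $V$ is bounded and vanishes when $x_j=x_{j+1}$. It is continuous and non-decreasing along $e_j$, and hence non-negative.

Mark the $j$ points of $\Pi$ with the largest first coordinates. Let $I_l$ be the indicator that the point with second coordinate $\xi_{l2}$ is marked. Put
$$Q=\sum_{l=1}^n(I_l-I_{l+1})\,\partial_l\eta ,$$
the derivatives being evaluated at the spacings of $\xi_2$. We claim that
\begin{equation}\label{eq:parts}
\E\{(\varphi-\bar\varphi)(\xi_1)\,h(\xi_2)\}=\E\{V(\xi_1)Q\}.
\end{equation}

Let $g=\xi_{j1}-\xi_{j+1,1}$. Let $\Pi^\circ$ be the marked configuration obtained by moving the marked points by $-g\one$. Formula \eqref{eq:shift}, with $j$ points all moved by $r>0$, gives
$$\E\{\Psi(\Pi^\circ)\I\{g>r\}\}=e^{-jr}\,\E\{\Psi(\Pi^\circ)\},\qquad\Psi\ge0.$$
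So $g$ is exponential with rate $j$ and independent of $\Pi^\circ$.

Given $\Pi^\circ$, let $\phi(r)$ and $\kappa(r)$ be the values of $\varphi(\xi_1)$ and $h(\xi_2)$ when its marked points are moved by $r\one$. The function $\kappa$ is Lipschitz, and $\kappa'(g)=Q$ almost surely. Writing $\kappa(\cE)=\kappa(0)+\int_0^\infty\kappa'(r)\I\{\cE>r\}\,dr$ we obtain
$$\Cov\{\phi(\cE),\kappa(\cE)\}=\int_0^\infty\kappa'(r)\,e^{-jr}\bigl[\E\{\phi(r+\cE)\}-\E\{\phi(\cE)\}\bigr]\,dr.$$
Taking the expectation over $\Pi^\circ$ gives \eqref{eq:parts}.

{\it Step 4: reduction to two points.} For $x,x'\in[-\infty,\infty)$ let $\xi_1^{x,x'}$ be the sequence $\xi_1$ with $x$ and $x'$ inserted, a value $-\infty$ being omitted. With $\xi_{01}=\infty$ put
$$\omega(x,x')=V(\xi_1^{x,x'})\,\I\{x\wedge\xi_{j-1,1}>x'\vee\xi_{j1}\}.$$
Apart from ties, the indicator says that $x$ is among the $j$ largest terms of $\xi_1^{x,x'}$ and $x'$ is not. When it equals one:
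\begin{itemize}
\item the first $j$ terms are a rearrangement of $x,\xi_{11},\ldots,\xi_{j-1,1}$, and the $j$th term is $x\wedge\xi_{j-1,1}$;
\item the other terms are a rearrangement of $x',\xi_{j1},\xi_{j+1,1},\ldots$, and the $(j+1)$th term is $x'\vee\xi_{j1}$.
\end{itemize}

Write $I_l-I_{l+1}=I_l(1-I_{l+1})-I_{l+1}(1-I_l)$. Apply the Mecke formula and \eqref{eq:D} to the two points with second coordinates $\xi_{l2}$ and $\xi_{l+1,2}$. This gives
$$\E\{V(\xi_1)Q\}=\sum_{l=1}^n\ \iint\limits_{y>y'}\E\Bigl\{\Lambda_l(y,y')\bigl[\omega(y-D,y'-D')-\omega(y'-D',y-D)\bigr]\Bigr\}e^{-y-y'}\,dy\,dy'.$$
Here $D,D'$ are iid and independent of $\Pi$. The factor $\Lambda_l(y,y')$ is the indicator that $y$ and $y'$ take the ranks $l$ and $l+1$ when inserted in $\xi_2$, multiplied by $\partial_l\eta$ evaluated at the spacings of the enlarged sequence. It is non-negative and does not involve $D$ or $D'$. Hence, if \eqref{eq:pair} holds for every fixed $\xi_1$ and all $y>y'$, then \eqref{eq:parts} yields
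\begin{equation}\label{eq:step}
\E\{\varphi(\xi_1)h(\xi_2)\}\ \ge\ \E\{\bar\varphi(\xi_1)h(\xi_2)\}.
\end{equation}

{\it Step 5: case c).} Take $\varphi=f$. Since $f$ is spacing-increasing, $\psi$ is non-decreasing in its first argument and under a common increase of both arguments. Thus $\bar f(x)=\E\{\psi(x_{j+1}+\cE,x_{j+1})\}$ is increasing. Further,
$$jV(x)=\E\{\psi(x_j+\cE,x_{j+1})\}-\bar f(x)$$
is non-decreasing in $x_j$ and non-increasing in $x_{j+1}$. Consequently $\omega$ is non-decreasing in its first and non-increasing in its second argument. So $\omega(y-D,y'-D')\ge\omega(y'-D,y-D')$, and \eqref{eq:pair} follows on exchanging $D$ and $D'$.

Now \eqref{eq:step}, case b) applied to $\bar f$, and $\E\{\bar f(\xi_1)\}=\E\{f(\xi_1)\}$ give \eqref{eq:cov}.

{\it Step 6: case a).} Suppose first that $L$ is log-concave. Let $f_j(\xi_1)=\E\{f(\xi_1)\mid E_{j1},\ldots,E_{n1}\}$, obtained by integrating out the first $j-1$ spacings. Then $f_1=f$, $f_{n+1}=\E\{f(\xi_1)\}$, and for $\varphi=f_j$ we have $\bar\varphi=f_{j+1}$.

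The corresponding $V$ depends only on the spacings of index at least $j$. By the description in Step 4, for fixed $x'$ the variable $x$ enters $\omega(x,x')$ only through the $j$th spacing
$$\bigl((x\wedge\xi_{j-1,1})-(x'\vee\xi_{j1})\bigr)_+ .$$
So $\omega(\cdot,x')$ is continuous and non-decreasing, and it vanishes on $[-\infty,x']$. Lemma \ref{lem:hr} gives \eqref{eq:pair}. Applying \eqref{eq:step} for $j=1,\ldots,n$ in turn proves \eqref{eq:cov}.

Suppose finally that $1-L$ is log-concave. Then either $L\equiv0$, which is covered above, or $D$ is almost surely finite and $-D$ has a log-concave distribution function. Now take $f_j(\xi_1)=\E\{f(\xi_1)\mid E_{11},\ldots,E_{j1}\}$, so that $f_n=f$, $f_0=\E\{f(\xi_1)\}$, and $\bar\varphi=f_{j-1}$ for $\varphi=f_j$.

This time $V$ depends only on the spacings of index at most $j$. So for fixed $x$ the function $\omega(x,\cdot)$ is continuous and non-increasing, and it vanishes on $[x,\infty)$. Apply Lemma \ref{lem:hr} to the variables $-D',-D$, the numbers $-y'>-y$ and the function $(x,x')\mapsto\omega(-x',-x)$, set equal to zero at infinite arguments. This gives \eqref{eq:pair}, and \eqref{eq:step} for $j=n,\ldots,1$ proves \eqref{eq:cov}. \QED

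\medskip
\noindent{\bf Proof of Proposition \ref{pr:1}:}
Fix the value of $\zeta$. Since $\gamma_i\ge0$, the derivative $\tau_i'$ is positive and non-decreasing. Therefore
\begin{equation}\label{eq:layer}
\tau_i(x_j+\zeta)-\tau_i(x_{j+1}+\zeta)=\int_0^\infty\tau_i'(x_{j+1}+\zeta+s)\,\I\{x_j-x_{j+1}\ge s\}\,ds
\end{equation}
belongs to $\cC$ and is non-decreasing in $\zeta$.

i) If $\gamma_i>0$ or $c_{pi}=0$, then \eqref{eq:S} shows that $\cS_i$, as a function of $\xi_i$, lies in $\cC$. So does every power series of it with non-negative coefficients. In the remaining case, $e^{\lambda_i\cS_i}$ is the product of the increasing function $e^{\lambda_ic_{pi}(\xi_{pi}+\zeta)}$ and the exponential of a member of $\cC$, so it lies in $\cC$. Corollary \ref{cor:1} gives
$$\E\Bigl\{\prod_i\phi_i(\cS_i)\Bigm|\zeta\Bigr\}\ \ge\ \prod_i\E\{\phi_i(\cS_i)\mid\zeta\}=\E\Bigl\{\prod_i\phi_i(\cS_i^\perp)\Bigm|\zeta\Bigr\}.$$
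The factors in the middle are non-negative and non-decreasing in $\zeta$. Both inequalities follow on taking expectations.

ii) The conditional means $\E\{\cS_i\mid\zeta\}$ are non-decreasing in $\zeta$. Their covariance, which equals $\Cov\{\cS_1^\perp,\cS_2^\perp\}$, is therefore non-negative. Moreover
$$\Cov\{\cS_1,\cS_2\}-\Cov\{\cS_1^\perp,\cS_2^\perp\}=\E\{\Cov\{\cS_1,\cS_2\mid\zeta\}\}.$$
Fix $\zeta$ such that the conditional variances are finite. Each summand in \eqref{eq:S} is then square integrable: this is clear for $\gamma_i=0$, and for $\gamma_i>0$ the summands lie between $0$ and $\cS_i$. Each summand belongs to $\cC$, except possibly $c_{pi}(\xi_{pi}+\zeta)$ when $\gamma_i=0$. That term is the $L^2$-limit of $c_{pi}[(\xi_{pi}+\zeta+T)_+-T]$ as $T\to\infty$, and these differ from members of $\cC$ by constants. By Corollary \ref{cor:1}, every summand of $\cS_1$ has non-negative covariance with every summand of $\cS_2$.

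If $H$ is a product, equality is obvious. Suppose that $H$ is not a product and that $c_{1i}=k_{1i}>0$. Represent the two summands with $j=1$ by \eqref{eq:layer}, with integration variables $s$ and $s'$. The product of the integrands has finite expectation for almost all $s,s'>0$. For these values the first inequality in the proof of Corollary \ref{cor:1} is strict, by the last assertion of Theorem \ref{th:1}. Integrating over $s,s'$ shows that these two summands have positive covariance. Hence $\Cov\{\cS_1,\cS_2\mid\zeta\}>0$ almost surely. \QED

\medskip
\noindent{\bf Proof of Proposition \ref{pr:2}:}
By \eqref{eq:S}, \eqref{eq:A} and the convexity of $\tau_i$, the variable $\cS_i$ is non-decreasing in $\zeta$ and, for fixed $\zeta$, is a spacing-increasing function of $\xi_i$. The same holds for $\I\{\cS_1>x\}$ and $\I\{\cS_2>y\}$. Each of a), b), c) places these two indicators in the corresponding case of Theorem \ref{th:2}. Thus
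$$\PP\{\cS_1>x,\cS_2>y\mid\zeta\}\ \ge\ \PP\{\cS_1>x\mid\zeta\}\,\PP\{\cS_2>y\mid\zeta\}.$$
Both factors on the right are non-decreasing in $\zeta$, and \eqref{eq:pqd} follows on taking expectations.

The passage to \eqref{eq:sl} is standard (see Dhaene and Goovaerts (1996)): for any real random variables $A,B$ we have $\E\{(A+B-u)_+\}=\int_\R\PP\{A>x,B>u-x\}\,dx$. \QED

\end{document}
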